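# An Axiomatic Characterization of Variance, Entropy and Fisher Information as Uncertainty Measures in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance and differential entropy are the default measures of predictive uncertainty in regression. Axiomatic studies have checked which properties they possess, but have not shown what sets them apart from all other measures. We prove a uniqueness theorem. Suppose that a continuous measure is independent of the choice of Euclidean coordinates and adds over independent targets. Suppose also that the uncertainty of a pair of targets is determined, by a completely arbitrary rule, from the two marginal and the two conditional uncertainties. Then, up to normalization, the measure is the variance, the entropy or the Fisher information. The scale axiom of Bülte et al. excludes the third, leaving exactly the two measures in common use. Non-negativity then selects the variance, while sensitivity to all model disagreement selects the entropy. More generally, we show that every continuous, coordinate-free bivariate measure that can be computed from the marginal distributions and finitely many univariate conditional uncertainties is a function of these three quantities.

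## 1 Introduction

A regression model used for decisions should report how uncertain its predictions are. This total uncertainty is usually split into an *aleatoric* part, due to noise in the outcome, and an *epistemic* part, due to limited knowledge of the model (Hüllermeier and Waegeman, 2021). In practice, the split almost always relies on the variance or the differential entropy.

Bülte et al. (2025a) proposed six axioms for such measures and showed that each of the two standard choices violates some of them. Later work has supplied alternatives based on scoring rules (Bülte et al., 2025b; Fishkov et al., 2025) and highest density regions (Goring et al., 2026). These studies start from a measure and verify its properties. They leave open whether variance and entropy are distinguished by anything more than convenience.

Answering this requires an argument in the opposite direction, from properties to measures. In classification, the theorems of Shannon (1948), Khinchin (1957) and Faddeev (1956) provide one. They postulate the chain rule of entropy, however, which excludes the variance from the start. We require only that *some* rule links joint uncertainty to marginal and conditional uncertainty, and we determine which rules can occur.

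**Contributions.** We show that exactly three nontrivial measures admit such a rule while being additive and invariant under Euclidean motions: variance, entropy and Fisher information (Theorem 5.2). This holds in all dimensions. The measure need only be continuous in a weak sense. We assume no differentiability, concavity, locality, scaling law or integral form, and the rule need not even be measurable. Combined with the axioms of Bülte et al. (2025a), the theorem characterizes the variance- and entropy-based decompositions, jointly and individually. It also shows that their known shortcomings cannot be removed together within this class (Corollary 5.3). Both results follow from a structure theorem that needs no additivity and allows any finite collection of auxiliary measures (Theorem 5.1).

## 2 Representing and quantifying uncertainty in regression

### 2.1 Uncertainty representation

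We fix an instance and omit its covariates. The letters $X$ and $Y$ both denote parts of the target.

Let $\mathcal C_d$ be the set of nonnegative, smooth, compactly supported functions on $\mathbb R^d$, and write $m(f)=\int f$. First-order distributions are the densities $\mathcal D_d=\{p\in\mathcal C_d:m(p)=1\}$. This class is closed under products, finite mixtures, marginalization, conditioning and invertible affine maps. A second-order distribution $Q$ is a finitely supported distribution on $\mathcal D_d$, with predictive mixture $\bar p=\mathbb E_Q[p]$.

Imposing axioms on such a small class makes a uniqueness theorem stronger. Section 5 explains how the conclusion passes to densities with unbounded support.

### 2.2 Uncertainty quantification

A functional $H:\bigcup_{d\ge1}\mathcal D_d\to\mathbb R$ defines total, aleatoric and epistemic uncertainty by

$$
\mathrm{TU}(Q)=H(\bar p),\qquad \mathrm{AU}(Q)=\mathbb E_Q[H(p)],\qquad \mathrm{EU}(Q)=\mathrm{TU}(Q)-\mathrm{AU}(Q). \tag{1}
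$$

This construction goes back to DeGroot (1962). It contains the mixture-based decompositions obtained from proper scoring rules. We write $H(Y)$ for $H(p)$ when $Y\sim p$. The three functionals of interest are

$$
V(p)=\operatorname{tr}\operatorname{Cov}(p),\qquad h(p)=-\int p\log p,\qquad J(p)=\int_{p>0}\frac{|\nabla p|^2}{p}.
$$

## 3 Formal Properties for Uncertainty Measures

We say that $f_n\to f$ in $\mathcal C_d$ if the supports lie in a common compact set and the derivatives of every order converge uniformly.

**Definition 3.1 (Regularity).** Extend $H$ to $\mathcal C_d$ by $H(f)=m(f)\,H(f/m(f))$ and $H(0)=0$. We call $H$ *regular* if $f_n\to f$ implies $H(f_n)\to H(f)$.

This mode of convergence is very strong, so regularity is a mild requirement. It holds for $V$, $h$ and $J$ (Appendix A.1), and for the entropy of every kernel score with a continuous kernel.

**Definition 3.2 (Conditional uncertainty).** For $(X,Y)\sim p$, put

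$$
H(Y\mid X)=\mathbb E\big[H(p(\cdot\mid X))\big]=\int H(p(x,\cdot))\,dx .
$$

This is the aleatoric uncertainty about $Y$ when $X$ plays the role of the unknown parameter. For regular $H$ it is finite and continuous in $p$.

In our notation, the axioms of Bülte et al. (2025a) are as follows.

- **A0:** TU, AU and EU are nonnegative.
- **A1:** EU vanishes exactly at Dirac measures.
- **A2:** EU is nondecreasing in the convex order on second-order distributions.
- **A3:** $H$ is nondecreasing in the convex order on first-order distributions.
- **A4:** TU, AU and EU are translation invariant.
- **A5:** Scaling the target by $a>0$ changes each of TU, AU and EU by a map $M\mapsto g(a)M+c(a)$, where $g>0$ and $c$ are nondecreasing.

We add three axioms on how targets are described and combined.

> **A6 (Invariance):** $H$ is invariant under translations and orthogonal maps.
>
> **A7 (Additivity):** $H(X,Y)=H(X)+H(Y)$ for independent random vectors $X$ and $Y$.
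>
> **A8 (Compositionality):** For each $d\ge2$ there is a function $F_d$ such that, for $X\in\mathbb R^{d-1}$ and $Y\in\mathbb R$,
> $$H(X,Y)=F_d\big(H(X),\,H(Y),\,H(X\mid Y),\,H(Y\mid X)\big).$$

*Axiom A6* extends A4. The uncertainty about a wind vector, for example, should not depend on the orientation of the axes.

*Axiom A7* is the classical requirement that unrelated prediction tasks contribute separately.

*Axiom A8* says that the measure is self-contained. Once we know the uncertainty of each part, with and without the other as an input, we know the uncertainty of the whole. Leaving the rule unspecified follows the approach of Cox (1946) to the laws of probability.

## 4 Comparison of Uncertainty Quantification Methods

The following measures satisfy A6–A8, each with a different rule.

| $H$ | Rule for $H(X,Y)$ | $H(aY)$ | Underlying loss |
|---|---|---|---|
| $V$ | $H(X)+H(Y)$ | $a^2H(Y)$ | squared error |
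| $h$ | $H(X)+H(Y\mid X)$ | $H(Y)+d\log a$ | logarithmic score |
| $-J$ | $H(X\mid Y)+H(Y\mid X)$ | $a^{-2}H(Y)$ | Hyvärinen (2005) score |

The rules mirror three standard ways of building a multivariate loss: from the marginals, sequentially, and from the full conditionals as in pseudo-likelihood (Besag, 1975). For the third measure, epistemic uncertainty is the disagreement between score functions,

$$
\mathrm{EU}(Q)=\mathbb E_Q\int p\,|\nabla\log p-\nabla\log\bar p|^2 .
$$

Bülte et al. (2025a) evaluate the first two measures on standard predictive models. The third is equally tractable.

*Deep ensembles.* For $M$ Gaussian members with variances $\sigma_j^2$, we have $\mathrm{AU}=-\frac1M\sum_j\sigma_j^{-2}$.

*Deep evidential regression.* For Normal-Inverse-Gamma parameters $(\gamma,\upsilon,\alpha,\beta)$, the Fisher information of the Student distribution gives

$$
\mathrm{AU}=-\frac\alpha\beta,\qquad \mathrm{EU}=\frac\alpha\beta\left(1-\frac{(2\alpha+1)\,\upsilon}{(2\alpha+3)(1+\upsilon)}\right).
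$$

## 5 Assessment of Properties

We now show that the table above is complete. Proofs are in Appendix A. A functional is called *invariant* if it satisfies A6.

**Theorem 5.1 (Three invariants).** *Let $\Phi:\mathcal D_2\to\mathbb R$ be continuous and invariant. The following are equivalent.*

1. *There are finitely many regular invariant functionals $K^1,\dots,K^k$ on $\mathcal D_1$ such that $\Phi(X,Y)$ is determined by the marginal densities of $X$ and $Y$ and the numbers $K^j(X\mid Y)$, $K^j(Y\mid X)$, $j\le k$.*
2. *$\Phi$ is a function of $(V,h,J)$.*

*If these conditions hold, and $\Phi(u\otimes u')=H(u)+H(u')$ for some $H:\mathcal D_1\to\mathbb R$ and all $u,u'$, then $\Phi=aV+bh+cJ+\mathrm{const}$ with $a,b,c\in\mathbb R$.*

Whatever univariate measures one chooses, only three coordinate-free quantities can thus be extracted from them. As an application, place four identical narrow bumps at the corners of a rectangle inscribed in the unit circle. Changing the aspect ratio preserves $V$, $h$ and $J$, but changes the mean distance between two independent draws. Hence the energy-score measure cannot be computed from the marginals and any finite list of conditional uncertainties.

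The proof compares two coordinate frames at an angle of $45^\circ$. A fixed-point argument shows that, for given marginals, the only relevant constraints on the conditional uncertainties in the two frames are linear. This removes the unknown rule. We then classify the linear constraints. Entropy enters through Faddeev's theorem, and Fisher information through a central limit theorem for likelihood ratios. The variance is what the two pairs of marginals share, apart from the mean.

**Theorem 5.2 (Trichotomy).** *A regular functional $H$ satisfies A6, A7 and A8 if and only if there are $a,c_0\in\mathbb R$ and $T\in\{V,h,J\}$ such that*

$$
H(p)=a\,T(p)+c_0\,d\qquad\text{for all } d\ge1 \text{ and } p\in\mathcal D_d .
$$

Each of the three axioms is needed. The sum $\sum_i\mathbb E|Y_i-Y_i'|$, with $Y'$ an independent copy of $Y$, violates only A6. The functional $\sqrt V$ violates only A7, and $V+h$ violates only A8.

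**Corollary 5.3.** *Let $H$ be regular and satisfy A6–A8. Suppose that EU is nonnegative and not identically zero. Up to a positive factor and the constant $c_0d$, the following hold.*

1. *Under A5, the measures (1) are the variance-based or the entropy-based measures.*
2. *Under A0 or A3, they are the variance-based measures.*
3. *Under A1, they are the entropy-based measures.*

*In particular, no regular $H$ satisfies A0, A1 and A6–A8 together.*

These conclusions extend beyond compact support. Fix a smooth cutoff $0\le\chi\le1$ that equals one near the origin, and let $p_R\propto\chi(\cdot/R)^2p$. For Gaussian mixtures, and for Student densities with more than two degrees of freedom, $V$, $h$ and $J$ converge along $p_R$ as $R\to\infty$. So Theorem 5.2 determines $H(p)$ for these models whenever $H(p_R)\to H(p)$.

## 6 Related work

Wimmer et al. (2023) examine the entropy decomposition axiomatically for classification, and Bülte et al. (2025a) develop the regression counterpart from which we start. Bülte et al. (2025b) show that the energy score avoids the shortcomings found there, and note its uniqueness among homogeneous, translation invariant *kernel* scores. Goring et al. (2026) verify modified axioms for measures based on highest density regions. We do not restrict the candidates to any such family.

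Classical characterizations of entropy concern finite outcome spaces; see Aczél, Forte and Ng (1974) and Leinster (2021). Enciso and Tempesta (2017) allow an unspecified composition law for independent discrete systems, but prescribe the functional form of the entropy. The closest continuous result we know is due to Vigneaux (2021). He characterizes differential entropy and dimension by the chain rule, in a framework that also contains discrete variables, conditionally on the existence of a suitable class of laws. There the rule is given, so variance and Fisher information do not arise.

The other two quantities have separate characterizations. Ludwig (2011, 2013) obtains the Fisher information and covariance matrices as equivariant valuations, and Virta (2018) characterizes covariance among scatter functionals. The logarithmic and Hyvärinen scores are local scoring rules (Parry, Dawid and Lauritzen, 2012). Dawid and Musio (2014) discuss scores assembled from marginal and conditional components. We know of no earlier set of axioms whose solutions are exactly variance, entropy and Fisher information.

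Our proofs borrow three devices. The alternating corner configurations are the switching components of tomography. The finite-difference step is familiar from proofs of the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). The likelihood expansion is local asymptotic normality (Le Cam, 1960).

## 7 Discussion

The two standard decompositions are the only nontrivial ones with nonnegative EU that are regular, invariant, additive, compositional and compatible with A5. The trade-off observed by Bülte et al. (2025a) is therefore forced within this class. Nonnegative values come with blindness to all disagreement other than about the mean, and detecting every disagreement comes with values unbounded below. A measure that avoids both, such as the one based on the energy score, must give up at least one of A6–A8.

**Limitations.** Our conclusions about TU and EU concern decompositions of the form (1), and do not cover credal sets or pairwise definitions of EU. Axiom A6 presupposes that the coordinates of the target are expressed in a common unit. Axiom A8 may reasonably be abandoned when a particular loss matters more. Theorem 5.2 covers all dimensions, but Theorem 5.1 is proved only for bivariate targets.

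**Future work.** It would be useful to extend Theorem 5.1 to higher dimensions. Another question is which measures appear when conditional uncertainties are averaged with other weights, as they are for Rényi entropies.

## Appendix A: Proofs

### A.1 Preliminaries

Continuous families and paths of functions always have their supports in a common compact set. Throughout, $\phi\in\mathcal D_1$ is a fixed even density supported in $[-1,1]$, and $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. The functionals $V,h,J,m$ are linearly independent, as their behavior under scaling shows.

**Regularity.** For $V$ and for $h(f)=-\int f\log f+m(f)\log m(f)$, regularity is immediate. For $J$, let $f\ge0$, and suppose that $\|D^2f\|\le\eta$ on the ball of radius $r$ about $y$ and that $|\nabla f(y)|\le\eta r$. Taylor's formula at $y-\nabla f(y)/\eta$ gives the standard bound

$$
|\nabla f(y)|^2\le2\eta f(y).
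$$

If $f_n\to f$, the integrands $|\nabla f_n|^2/f_n$ are therefore uniformly bounded. They converge on $\{f>0\}$. At almost every point of $\{f=0\}$ we have $\nabla f=0$ and $D^2f=0$. At such a point the bound applies to $f_n$, for any $\eta>0$ and all large $n$, so the integrands tend to zero. Dominated convergence gives $J(f_n)\to J(f)$.

**Conditioning along a direction.** Let $K$ be regular and invariant on $\mathcal D_1$. For $v\in\mathbb R^2\setminus\{0\}$, choose $v^*$ with $|\det(v,v^*)|=1$ and set

$$
C_v^K(q)=\int K\big(t\mapsto q(sv^*+tv)\big)\,ds,\qquad q\in\mathcal C_2 .
$$

This does not depend on the choice of $v^*$. It is even in $v$, continuous in $(v,q)$, and homogeneous and translation invariant in $q$. For an invertible matrix $A$,

$$
C_v^K(q\circ A)=|\det A|^{-1}\,C^K_{Av}(q). \tag{2}
$$

Let $e_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$ for $i=0,1,2,3$. The functions $\pi_iq(s)=\int q(se_i^\perp+te_i)\,dt$ are the *four marginals* of $q$. Even indices describe the original frame: $C^K_{e_0}=K(X\mid Y)$ and $C^K_{e_2}=K(Y\mid X)$. Odd indices describe the frame rotated by $45^\circ$. We have

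$$
C^h_{e_i}(q)=-\int q\log q+\int\pi_iq\log\pi_iq,\qquad C^J_{e_i}(q)=\int\frac{(\partial_{e_i}q)^2}{q},\qquad C^m_v(q)=m(q). \tag{3}
$$

Two compact sets are *separated* if no line in any of the four directions meets both. Each $C^K_{e_i}$ is additive over functions with separated supports.

**Corner configurations.** Given lengths $L_i>0$ and $E\subseteq\{0,1,2,3\}$, let $z_E=\sum_{i\in E}L_ie_i$. For every test function $f$ and every $I\subseteq\{0,1,2,3\}$,

$$
\pi_i\Big(\sum_{E\subseteq I}(-1)^{|E|}f(\cdot-z_E)\Big)=0\qquad(i\in I). \tag{4}
$$

We choose generic lengths and multiply them by a large factor. The points $z_E$ are then as far apart as we wish, and $z_E$ is as far as we wish from the line $\mathbb Re_j$ unless $E\subseteq\{j\}$.

### A.2 Linear relations between conditional uncertainties

**Proposition A.1.** *Let $K_0,\dots,K_3$ be regular and invariant on $\mathcal D_1$. Suppose that $R(q)=\sum_iC^{K_i}_{e_i}(q)$ depends only on the four marginals of $q\in\mathcal C_2$. Then $K_i=\alpha_ih+\beta_iJ+\gamma_im$, with constants satisfying*

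$$
\sum_i\alpha_i=0,\qquad \beta_0=\beta_2=-\beta_1=-\beta_3 .
$$

*Proof.* **Step 1: disjoint pieces interact only through their masses.** Let $u,u',g\in\mathcal C_1$, where $m(u)=m(u')$ and $\operatorname{supp}g$ is disjoint from $\operatorname{supp}(u+u')$. We claim that

$$
K_i(u+g)-K_i(u)=K_i(u'+g)-K_i(u'). \tag{5}
$$

After a rotation we may take $i=0$. Write $\tilde u=u\otimes\phi_\eta$, and likewise $\tilde u'$ and $\tilde g$. For small $\eta$, no line in direction $e_1$, $e_2$ or $e_3$ meets both $\operatorname{supp}\tilde g$ and $\operatorname{supp}(\tilde u+\tilde u')$.

Form $q$ by summing over $E\subseteq\{1,2,3\}$ the translate by $z_E$ of $\tilde u$ if $|E|$ is even, and of $\tilde u'$ if $|E|$ is odd. Form $q'$ with the roles exchanged. By (4) and $m(u)=m(u')$, these functions have the same four marginals. Hence

$$
R(q+\tilde g)-R(q)=R(q'+\tilde g)-R(q').
$$

Lines through $\operatorname{supp}\tilde g$ in directions $e_1,e_2,e_3$ miss the supports of $q$ and $q'$. Horizontal lines through it meet only the copy at $z_\emptyset=0$. The left side therefore equals

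$$
K_0(u+g)-K_0(u)+\sum_{j\ge1}C^{K_j}_{e_j}(\tilde g),
$$

and the right side equals the same expression with $u'$. This proves (5).

**Step 2: removing the entropy.** By (5) and symmetry, for disjointly supported $u$ and $g$ the quantity $K_i(u+g)-K_i(u)-K_i(g)$ depends only on the two masses. Indeed, to pass from $(u,g)$ to $(u',g')$, first move $u$ far away, then replace $g$, and then replace $u$.

It follows that, for disjointly supported $u_1,\dots,u_n\in\mathcal D_1$ and a probability vector $\omega$,

$$
I(\omega)=K_i\Big(\sum_j\omega_ju_j\Big)-\sum_j\omega_jK_i(u_j)
$$

depends only on $\omega$. It is continuous. Splitting each $u_j$ into disjoint pieces with weights $\nu^j$ gives

$$
I\big((\omega_j\nu^j_l)_{j,l}\big)=I(\omega)+\sum_j\omega_jI(\nu^j).
$$

Faddeev's theorem (Leinster, 2021, Section 2.5) states that every continuous solution of this equation is a multiple of Shannon entropy. Call the factor $\alpha_i$. The same construction applied to $h$ gives Shannon entropy itself. So $G_i=K_i-\alpha_ih$ is additive over disjoint supports.

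**Step 3: an exact identity.** By (3), the functional

$$
R_0(q)=\sum_iC^{G_i}_{e_i}(q)-\Big(\sum_i\alpha_i\Big)\int q\log q
$$

depends only on the four marginals. It is continuous, translation invariant and additive over disjoint supports.

Let $q,f\in\mathcal C_2$. Add to $q$ the eight translates $f(\cdot-z_E)$ with $E\subseteq\{0,1,2,3\}$ of even size, or else the eight of odd size. By (4), the two results have the same marginals. Thus

$$
R_0(q+f)+7R_0(f)=R_0(q)+8R_0(f),
$$

so $R_0$ is additive on all of $\mathcal C_2$. Taking $f=q$ gives $\sum_i\alpha_i=0$, and hence $R_0$ is homogeneous. Approximating a convolution by Riemann sums gives $m(f)R_0(q)=R_0(q*f)=m(q)R_0(f)$. Therefore, for a constant $\kappa$,

$$
\sum_iC^{G_i}_{e_i}(q)=\kappa\,m(q)\qquad(q\in\mathcal C_2). \tag{6}
$$

**Step 4: a parallelogram law.** Fix $q$ and put $c_i(v)=C_v^{G_i}(q)$. By (2) and (6), $\sum_ic_i(Ae_i)=\kappa m(q)$ for every invertible $A$.

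Fix $i$. For $j\ne i$ and small vectors $\xi_j$, define matrices $B_j$ by $B_je_j=0$ and $B_je_i=\xi_j$. Take finite differences in $A$ along these three matrices. This removes the constant and every term except the $i$th. So all third differences of $c_i$ with small increments vanish, locally uniformly in $v\neq0$. Since $c_i$ is continuous, mollification shows that it is locally a polynomial of degree at most two. Since $\mathbb R^2\setminus\{0\}$ is connected and $c_i$ is even, $c_i$ is a constant plus a quadratic form.

Take $q=u\otimes w$ with $u,w\in\mathcal D_1$. Then $c_i(\lambda,0)$ depends only on $u$, and $c_i(0,\lambda)$ only on $w$. Letting $\lambda\to0$ shows that the constant term is a number $\gamma_i$ independent of both.

Put $G=G_i-\gamma_im$. Apply the parallelogram law to the quadratic form $v\mapsto C^G_v(u\otimes w)$ at $v=(1,\pm\varepsilon)$. For all $u,w\in\mathcal C_1$ we obtain

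$$
\frac12\sum_\pm\int G\big(t\mapsto u(t)\,w(s\pm\varepsilon t)\big)\,ds=G(u)\,m(w)+\varepsilon^2\,m(u)\,G(w). \tag{7}
$$

**Step 5: every regular solution of (7) is a multiple of $J$.** Fix $w\in\mathcal D_1$ supported in $[-a,a]$, a number $\delta>0$, and $\chi\in\mathcal C_1$ equal to one on $[-a-2,a+2]$. Set

$$
\rho=w+\delta,\qquad \zeta=\int_{-a-1}^{a+1}\rho,\qquad b_\delta=G(w+\delta\chi)-G(\delta\chi),\qquad J_\delta=\int\frac{w'^2}{\rho}>0 .
$$

Let $s$ have density $\rho/\zeta$ on $[-a-1,a+1]$, and let $\xi$ be an independent uniform sign. For $0<\varepsilon\le1$, define $L(t)=\rho(s+\xi\varepsilon t)/\rho(s)$. Then $\mathbb EL(t)=1$ for $|t|\le1$.

Let $u$ be supported in $[-1,1]$, and subtract (7) for $\delta\chi$ from (7) for $w+\delta\chi$. The integrands cancel for $|s|>a+1$. What remains is

$$
\mathbb E\,G(uL)=G(u)+\varepsilon^2m(u)\,b_\delta/\zeta . \tag{8}
$$

Write $\ell=\log\rho$. Then $\mathbb E\ell'(s)^2=-\mathbb E\ell''(s)=J_\delta/\zeta$. For large $n$, choose $\varepsilon^2=\zeta/(nJ_\delta)$, take independent copies $(s_j,\xi_j,L_j)$, and put

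$$
u_k=\phi L_1\cdots L_k,\qquad Z_k=\varepsilon\sum_{j\le k}\xi_j\ell'(s_j),\qquad \tau=n\wedge\min\{k:|Z_k|\ge1\}.
$$

The masses $m(u_k)$ form a martingale. Summing (8) up to $\tau$ and using optional stopping gives

$$
\mathbb E\,G(u_\tau)-G(\phi)=\frac{b_\delta}{J_\delta}\,\mathbb E\Big[\frac1n\sum_{k<\tau}m(u_k)\Big]=\frac{b_\delta}{J_\delta}\,\mathbb E\Big[\frac\tau n\,m(u_\tau)\Big]. \tag{9}
$$

All derivatives of $\ell$ are bounded. Hence, uniformly over $k\le n$ and over all outcomes,

$$
\sum_{j\le k}\log L_j(t)=Z_kt+\frac{t^2}2\,\varepsilon^2\sum_{j\le k}\ell''(s_j)+O(n^{-1/2})
$$

in every $C^r[-1,1]$ norm. The sum $\varepsilon^2\sum_{j\le k}\ell''(s_j)$ is uniformly bounded. By Kolmogorov's inequality, its maximal deviation from $-k/n$ tends to zero in probability. Also $|Z_\tau|\le1+O(\varepsilon)$.

By Arzelà–Ascoli, all possible values of $u_\tau$ and of $\phi(t)\exp(Z_\tau t-\tau t^2/(2n))$, over all large $n$, lie in one compact subset of $\mathcal C_1$. On that set $G$ is bounded and uniformly continuous.

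The increments of $Z_k$ are centered with variance $1/n$. By Donsker's theorem and the continuous mapping theorem, $(Z_\tau,\tau/n)$ converges in law to $(B_\theta,\theta)$. Here $B$ is standard Brownian motion and $\theta=1\wedge\inf\{r:|B_r|=1\}$. With $u_\infty(t)=\phi(t)\exp(B_\theta t-\theta t^2/2)$, the limit of (9) is

$$
\mathbb E\,G(u_\infty)-G(\phi)=\frac{b_\delta}{J_\delta}\,\mathbb E[\theta\,m(u_\infty)].
$$

Neither expectation involves $w$, $\delta$ or $\chi$, and the second is positive. So $b_\delta/J_\delta$ is a constant $\beta_i$. As $\delta\downarrow0$, we have $b_\delta\to G(w)$ and $J_\delta\to J(w)$. Thus $G=\beta_iJ$.

**Step 6: the coefficients.** By (3) and (6), the trace of $\big(\sum_i\beta_ie_ie_i^\top\big)\mathcal J(q)$ is constant on $\mathcal D_2$, where $\mathcal J(q)$ is the Fisher information matrix. Linear images of a single density realize every positive definite $\mathcal J$. Hence $\sum_i\beta_ie_ie_i^\top=0$, which is the stated condition. ∎

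### A.3 Removing the composition rule

Assume condition 1 of Theorem 5.1. Enlarging the list if necessary, we take $K^1=h$ and $K^2=J$. Define

$$
\mathbf C(q)=\big(C^{K^j}_{e_i}(q)\big)_{i,j}\in\mathbb R^{4k}.
$$

Let $W$ be the span of all differences $\mathbf C(q')-\mathbf C(q)$, where $q,q'\in\mathcal D_2$ have the same four marginals. We write $w_i^j$ for the coordinates of $w\in\mathbb R^{4k}$. The *even part* of $w$ is obtained by setting the coordinates with odd $i$ to zero, and the *odd part* is defined likewise.

If $(a_i^j)\perp W$, then Proposition A.1 applies to $K_i=\sum_ja_i^jK^j$. This has two consequences.

**(W1)** *If $q,q'\in\mathcal C_2$ have the same even marginals and the same $h$ and $J$, then the even part of $\mathbf C(q')-\mathbf C(q)$ lies in $W$. The same holds for odd indices.*

Indeed, by (3) its inner product with any element of $W^\perp$ is $(\alpha_0+\alpha_2)(h(q')-h(q))+\beta_0(J(q')-J(q))=0$.

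**(W2)** *The map $\Lambda(w)=(w_0^1,\ w_0^2+w_2^2)$ sends $W$ onto $\mathbb R^2$.*

Otherwise Proposition A.1 would apply to $K_0=\alpha h+\beta J$, $K_2=\beta J$, $K_1=K_3=0$ with $(\alpha,\beta)\ne0$, contradicting its conclusion.

By (3), $\Lambda$ gives the change in $(h,J)$ between two functions with the same four marginals.

**Lemma A.2.** *For every compact $\Omega\subset\mathbb R^2$ there are $\delta>0$ and densities $g_w\in\mathcal D_2$, indexed by $w\in W$ with $|w|\le\delta$, such that*

$$
\mathbf C(g_w)=\mathbf C(g_0)+w .
$$

*They have the same four marginals, have supports separated from $\Omega$, and lie in a compact subset of $\mathcal D_2$.*

*Proof.* Choose a basis $w_j=\mathbf C(q_j')-\mathbf C(q_j)$, $j\le N$, of $W$, where $q_j$ and $q_j'$ have the same four marginals. For $\lambda\in[0,1]^N$ put

$$
g^\lambda=\frac1{nN}\sum_{j\le N}\sum_{l\le n}\big[(1-\theta_{jl})q_j+\theta_{jl}q_j'\big](\cdot-z_{jl}),\qquad \theta_{jl}=\min\{1,(n\lambda_j-l+1)_+\}.
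$$

The shifts $z_{jl}$ are chosen so that the summands are separated from each other and from $\Omega$. The four marginals of $g^\lambda$ do not depend on $\lambda$. For each $j$, at most one $\theta_{jl}$ lies strictly between $0$ and $1$. Therefore

$$
\mathbf C(g^\lambda)-\mathbf C(g^0)=\frac1N\sum_j\big(\lambda_j+\eta_j(\lambda)\big)w_j ,
$$

where $\eta$ is continuous and $|\eta|_\infty=O(1/n)$. Take $n$ so large that $|\eta|_\infty\le\frac14$. For $\mu\in[\frac14,\frac34]^N$, the map $\lambda\mapsto\mu-\eta(\lambda)$ sends the unit cube to itself. By Brouwer's theorem, some $\lambda$ satisfies $\lambda+\eta(\lambda)=\mu$. So the values $\mathbf C(g^\lambda)$ cover a ball in a translate of $W$, and we select the $g_w$ accordingly. ∎

**Lemma A.3.** *Let $p_t$ be a path in $\mathcal D_2$ with constant mean and constant $V$. Then $p_t-p_0=a_t+b_t$, where $a_t$ and $b_t$ are continuous paths of test functions starting at zero, the even marginals of $a_t$ vanish, and the odd marginals of $b_t$ vanish.*

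*Proof.* For a test function $f$, put $\bar f(y)=\int f(x,y)\,dx$. Then $f=m(f)\,\phi\otimes\phi+\partial_xf_1+\partial_yf_2$, where

$$
f_1=\int_{-\infty}^x\big[f(x',y)-\phi(x')\bar f(y)\big]dx',\qquad f_2=\phi(x)\int_{-\infty}^y\big[\bar f(y')-m(f)\phi(y')\big]dy'.
$$

These operations are linear and continuous, and preserve support in any square containing $[-1,1]^2$. Iterating gives

$$
f=\sum_{|\nu|\le2}c_\nu\,\partial^\nu(\phi\otimes\phi)+\sum_{|\nu|=3}\partial^\nu f_\nu .
$$

The function $f=p_t-p_0$ is orthogonal to $1$, $x$, $y$ and $x^2+y^2$. Hence $c_\nu=0$ for $|\nu|\le1$, and $c_{20}+c_{02}=0$.

Let $P=\partial_x\partial_y$ and $P'=\partial_x^2-\partial_y^2$. Since $\partial_x^3=\partial_yP+\partial_xP'$ and $\partial_y^3=\partial_xP-\partial_yP'$, we obtain $f=Pf'+P'f''$, with test functions $f',f''$ that depend linearly and continuously on $f$. Take $a_t=Pf'$ and $b_t=P'f''$. The marginals vanish as required, because $P=\partial_{e_0}\partial_{e_2}$ and $P'=-2\partial_{e_1}\partial_{e_3}$. ∎

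Write $S=(V,h,J)$. A *level path* is a path in $\mathcal D_2$ along which $S$ is constant.

**Proposition A.4.** *$\Phi$ is constant along every level path.*

*Proof.* Let $(p_t)_{t\in[0,1]}$ be a level path. By translation invariance we may assume that it is centered. Take $a_t,b_t$ from Lemma A.3, and $\chi\in\mathcal C_2$ equal to one on the supports of all $p_t$, $a_t$ and $b_t$. Apply Lemma A.2 with $\Omega=\operatorname{supp}\chi$. For $r\in\mathcal C_2$ supported in $\Omega$,

$$
\mathbf C(r+\varepsilon g_w)=\mathbf C(r)+\varepsilon\mathbf C(g_0)+\varepsilon w,\qquad (h,J)(r+\varepsilon g_w)=(h,J)(r+\varepsilon g_0)+\varepsilon\Lambda(w).
$$

Fix $\varepsilon>0$. The value $N_\varepsilon=(h,J)(p_t+\varepsilon g_0)$ does not depend on $t$, because the two supports are disjoint. Let $r_0,\dots,r_{2n}$ be the values of $p_0+a_s+b_t+\eta\chi$ along the staircase

$$
(s,t)=(0,0),\ (\tfrac1n,0),\ (\tfrac1n,\tfrac1n),\ (\tfrac2n,\tfrac1n),\ \dots,\ (1,1).
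$$

Consecutive terms share their even marginals or their odd marginals. Choose first $\eta\in(0,\varepsilon]$ small and then $n$ large. By uniform continuity and (W2), we can ensure that:

- each $r_j$ is nonnegative;
- $|\mathbf C(r_{j+1})-\mathbf C(r_j)|\le\varepsilon\delta/4$;
- there are $w_j\in W$ with $|w_j|\le\delta/4$ such that $q_j=r_j+\varepsilon g_{w_j}$ satisfies $(h,J)(q_j)=N_\varepsilon$.

Suppose that $r_j$ and $r_{j+1}$ share their even marginals; the odd case is symmetric. By (W1), the even part $\Delta$ of $\mathbf C(q_{j+1})-\mathbf C(q_j)$ lies in $W$, and $|\Delta|\le3\varepsilon\delta/4$. So we may define

$$
q^*=r_j+\varepsilon g_{w_j+\Delta/\varepsilon},\qquad\text{for which}\qquad \mathbf C(q^*)=\mathbf C(q_j)+\Delta .
$$

In the original frame, $q^*$ has the same marginals and conditional uncertainties as $q_{j+1}$. In the rotated frame, it has the same ones as $q_j$. All three functions have equal mass. By condition 1 and rotation invariance, their normalizations have the same value of $\Phi$.

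Thus $\Phi$ agrees on the normalizations of $q_0$ and $q_{2n}$. As $\varepsilon\to0$, these converge to $p_0$ and $p_1$. ∎

### A.4 Proof of Theorem 5.1

Condition 2 implies condition 1, with $(K^1,K^2)=(h,J)$, by the rules in Section 4. For the converse we must join densities by level paths.

The pair $D=(Ve^{-h},\,Je^{h})$ is invariant under scaling in the plane. A path with constant $D$ whose endpoints have equal $S$ can therefore be rescaled into a level path with the same endpoints. Inequalities between pairs are meant coordinatewise.

We use three classical facts. Let $Y\sim p\in\mathcal D_2$, let $N$ be an independent standard Gaussian vector, and put $Y_t=Y+\sqrt tN$.

- We have $D(Y)\ge D(N)$ and $V(Y_t)J(Y_t)\ge4$. These are the maximum entropy, Stam (1959) and Cramér–Rao inequalities.
- De Bruijn's identity states that $\frac d{dt}h(Y_t)=\frac12J(Y_t)$ for $t>0$.
- The entropy power $e^{h(Y_t)}$ is concave in $t$ (Costa, 1985).

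**Lemma A.5.** *For every $D_0\in\mathbb R^2$, any two points of $\{p\in\mathcal D_2:D(p)<D_0\}$ are joined by a path in this set.*

*Proof.* Along $Y_t$, the logarithmic derivative of $Ve^{-h}$ is $2/V-J/2\le0$. Also, $Je^h=2\frac d{dt}e^h$ is nonincreasing. As $t\downarrow0$, we have $h(Y_t)\to h(Y)$ and $J(Y_t)\le J(Y)$. So the densities $p_t$ of $\sqrt{1-t}\,Y+\sqrt t\,N$ satisfy $D(p_t)\le D(p)$ for $t\in[0,1]$.

These densities have a common Gaussian upper bound, and $J(p_t)\le\min\{J(p)/(1-t),\,2/t\}$ is bounded. Multiply them by a cutoff $\chi(\cdot/R)^2$ as in Section 5 and normalize. This gives a path in $\mathcal D_2$, which starts at $p$ when $R$ is large. As $R\to\infty$, the masses, $V$ and $h$ converge uniformly in $t$. From $\sqrt{J(f)}=2\|\nabla\sqrt f\|_2$ we also get

$$
\sqrt{J\big(\chi(\cdot/R)^2p_t\big)}\le\sqrt{J(p_t)}+2\|\nabla\chi\|_\infty/R .
$$

So for large $R$ the path stays in $\{D<D_0\}$. Its endpoint is a truncated Gaussian that does not depend on $p$. ∎

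**Flexible densities.** For large $z$, the centered density $\frac12\phi_{\sigma_1}(\cdot-z)+\frac12\phi_{\sigma_2}(\cdot+z)$ has

$$
S=\Big(z^2+\tfrac12V(\phi)(\sigma_1^2+\sigma_2^2),\quad h(\phi)+\log\big(2\sqrt{\sigma_1\sigma_2}\big),\quad \tfrac12J(\phi)(\sigma_1^{-2}+\sigma_2^{-2})\Big).
$$

The Jacobian in $(z,\sigma_1,\sigma_2)$ is nonsingular when $\sigma_1\ne\sigma_2$. The inverse function theorem gives a continuous family of centered densities $f_x\in\mathcal D_1$, for $x$ in a ball about $0\in\mathbb R^3$, with

$$
S(f_x)=S(f_0)+x . \tag{10}
$$

Their supports can be taken as far from the origin as we wish.

Call $p\in\mathcal D_2$ *flexible* if there is a continuous family of centered densities $p^x$, for $x$ near $0\in\mathbb R^3$, with $p^0=p$ and $S(p^x)=S(p)+x$. Suppose that $p$ and $p'$ are centered and have equal $S$. Then $(1-\varepsilon)p+\varepsilon f_0\otimes\phi$ and $(1-\varepsilon)p'+\varepsilon f_0\otimes\phi$ are flexible and have equal $S$. By continuity of $\Phi$ and Proposition A.4, condition 2 follows from the next lemma.

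**Lemma A.6.** *Flexible densities $p,p'$ with $S(p)=S(p')$ are joined by a level path.*

*Proof.* We attach a small distant component whose position controls $V$ and whose shape controls $J$.

Take an even, non-radial $g\in\mathcal D_2$. In polar coordinates, twist it to $g(r,\vartheta+\tau r^2)$. Twisting preserves the mean, $V$, $h$ and a disc containing the support. It makes $J$ a quadratic polynomial in $\tau$ with positive leading coefficient. We thus obtain a continuous family $g_\lambda$ with $J(g_\lambda)=\lambda$ for all large $\lambda$.

For centered $q\in\mathcal D_2$, let $M=(1-\varepsilon)q+\varepsilon g_\lambda(\cdot-ze_0)$. When the two supports are disjoint,

$$
\begin{aligned}
V(M)&=(1-\varepsilon)V(q)+\varepsilon V(g)+\varepsilon(1-\varepsilon)z^2,\\
h(M)&=(1-\varepsilon)h(q)+\varepsilon h(g)-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon),\\
J(M)&=(1-\varepsilon)J(q)+\varepsilon\lambda .
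\end{aligned}
$$

Choose $\sigma>0$ so that $x^*=(-\sigma,0,-\sigma)$ is interior to the parameter balls of both flexible families. By Lemma A.5, a path of centered densities joins $p^{x^*}$ to $p'^{\,x^*}$ within $\{D<D(p)\}$. Let $\mathcal K\subset\{D<D(p)\}$ be the compact set formed by this path together with $p^x$ and $p'^{\,x}$ for $x$ in a small closed ball about $x^*$. Now let $\varepsilon_0>0$ be small.

*Attaching the component.* Set $z^2=\lambda=\sigma/\varepsilon_0$ and $q=p^x$, and let $\varepsilon$ grow from $0$ to $\varepsilon_0$. The equation $S(M)=S(p)$ is linear in $x$. Its solution is continuous in $\varepsilon$, vanishes at $\varepsilon=0$, and satisfies $x(\varepsilon)=(\varepsilon/\varepsilon_0)x^*+o(1)$ uniformly as $\varepsilon_0\to0$. This gives a level path starting at $p$. The same construction applies to $p'$.

*Moving the main component.* Keep $\varepsilon=\varepsilon_0$, and move $q$ within $\mathcal K$ from $p^{x(\varepsilon_0)}$ to $p'^{\,x(\varepsilon_0)}$. Writing $D(p)=(D_1,D_2)$, the equation $D(M)=D(p)$ reads

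$$
\varepsilon(1-\varepsilon)z^2=D_1e^{h(M)}-(1-\varepsilon)V(q)-\varepsilon V(g),\qquad \varepsilon\lambda=D_2e^{-h(M)}-(1-\varepsilon)J(q).
$$

The right sides do not involve $z$ or $\lambda$. For small $\varepsilon_0$, they are bounded below on $\mathcal K$ by a positive constant independent of $\varepsilon_0$. So they determine $z>0$ and $\lambda$ uniquely and continuously, and both are large enough for the formulas to apply. By uniqueness, the endpoints are those of the two attaching paths. Rescaling turns this middle part into a level path. ∎

**The additive case.** Suppose that $\Phi(u\otimes u')=H(u)+H(u')$. Then $H$ is continuous. With $f_x$ from (10), put $\psi(x)=H(f_x)-H(f_0)$.

If $x=S(u')-S(u)$ is small, then $u'\otimes f_0$ and $u\otimes f_x$ have the same $S$. By condition 2, $H(u')-H(u)=\psi(x)$. Applying this to $u=f_y$ and $u'=f_{y+x}$ shows that $\psi$ is additive near zero. Being continuous, it is linear there, say $\psi(x)=\langle(a,b,c),x\rangle$. Subdividing the segment between any two densities now shows that

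$$
H=aV+bh+cJ+c_0\quad\text{on }\mathcal D_1 .
$$

So $\Phi=aV+bh+cJ+2c_0$ on products. By condition 2, continuity and translation invariance, it remains to show that each flexible $p$ has the same $S$ as some product.

Flexibility and $D\ge D(N)$ imply $D(p)>D(N)$. Choose a smoothly truncated Gaussian $u_0\in\mathcal D_1$ with $D(u_0\otimes u_0)<D(p)$. Put $u=(1-\varepsilon)u_0+\varepsilon\phi_\sigma(\cdot-z)$, where $\sigma\in[\varepsilon,1]$ and $z>0$ is fixed so that the supports are disjoint.

As $\varepsilon\to0$, $V(u)$ and $h(u)$ tend to $V(u_0)$ and $h(u_0)$ uniformly in $\sigma$, while $J(u)=(1-\varepsilon)J(u_0)+\varepsilon J(\phi)/\sigma^2$. So for small $\varepsilon$ there is a $\sigma$ for which the second coordinate of $D(u\otimes u)$ equals that of $D(p)$, while the first is still smaller. Increasing $z$ matches the first coordinate without changing the second. Rescaling then matches $S$. This completes the proof of Theorem 5.1. ∎

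### A.5 Proof of Theorem 5.2

Sufficiency follows from Section 4. Conversely, let $H$ be regular and satisfy A6–A8. By Theorem 5.1, $H=aV+bh+cJ+c_0d$ for $d=1,2$.

**At most one coefficient is nonzero.** Apply Lemma A.2 to the list $(h,J,V)$. Consider the five coordinates on $W$ that correspond to

$$
h(X\mid Y),\quad J(X\mid Y),\quad J(Y\mid X),\quad V(X\mid Y),\quad V(Y\mid X).
$$

A linear relation among them would give an instance of Proposition A.1 with

$$
K_0=\alpha h+\beta J+\nu V,\qquad K_2=\beta'J+\nu'V,\qquad K_1=K_3=0 .
$$

The proposition forces all five coefficients to vanish. Hence, with the marginals fixed, the five quantities can be given arbitrary small increments $(\eta,j_1,j_2,v_1,v_2)$. The increments of $h(Y\mid X)$ and $h(X,Y)$ then also equal $\eta$.

By A8, the linear form $b\eta+c(j_1+j_2)$ vanishes whenever the two forms $b\eta+cj_i+av_i$, $i=1,2$, vanish. So it is a combination of them, with coefficients $\mu_1,\mu_2$ satisfying

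$$
\mu_ia=0,\qquad \mu_ic=c,\qquad (\mu_1+\mu_2)b=b .
$$

If $a\ne0$, then $\mu_1=\mu_2=0$, and so $b=c=0$. If $c\ne0$, then $\mu_1=\mu_2=1$, and so $a=b=0$. This proves the theorem for $d\le2$.

**Higher dimensions.** Let $d\ge3$, and suppose that $H=aT+c_0\cdot\dim$ in all lower dimensions. By A7, this formula also holds for every vector $((X',U),Y')$ in which $X'\in\mathbb R^{d-2}$ is independent of $(U,Y')\in\mathbb R^2$.

Both $H(X,Y)$ and $T(X,Y)$ are determined by the four values $T(X)$, $T(Y)$, $T(X\mid Y)$, $T(Y\mid X)$. By continuity, it suffices to reproduce these values with such a vector for a dense set of laws of $(X,Y)$.

*Case $T=h$.* Let $Y',N\sim\phi$ be independent and put $U=sY'+N$. The mutual information of $U$ and $Y'$ is continuous in $s\ge0$, zero at $s=0$, and unbounded. Choose $s$ so that it equals the mutual information of $X$ and $Y$. Then rescale $Y'$ to match $h(Y)$, and choose $X'$ to match $h(X)$.

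*Cases $T=V$ and $T=J$.* Conditioning never increases $V$ and never decreases $J$. Define the relative gap

$$
\Gamma(X\mid Y)=|T(X\mid Y)-T(X)|\,/\,T(X),
$$

which is unchanged when $X$ or $Y$ is rescaled. For $T=V$ it is less than one.

Laws with both gaps positive are dense. For $V$, they include all laws with $\operatorname{Cov}(X,Y)\ne0$. For $J$, mix in a small distant component with positive gaps, such as one constructed below. The absolute gaps add over components whose $X$-ranges and $Y$-ranges are disjoint.

It is enough to find a bivariate law with

$$
\Gamma(Y'\mid U)=\Gamma(Y\mid X),\qquad \Gamma(U\mid Y')>\Gamma(X\mid Y). \tag{11}
$$

Indeed, rescale $Y'$ to match $T(Y)$, and rescale $U$ to match the absolute gap of $X$. Then $T(U)<T(X)$, and we choose $X'$ with $T(X')=T(X)-T(U)$.

For $T=V$, let $Y',N\sim\phi$ be independent and put $U=(Y'+s)^2+\sigma N$ with $s\in[0,2]$. As $\sigma\to0$, $\Gamma(U\mid Y')\to1$ uniformly in $s$. At $s=0$, symmetry gives $\Gamma(Y'\mid U)=0$. At $s=2$, the value of $U$ confines $Y'$ to an interval of length at most $\sigma$, so $\Gamma(Y'\mid U)\to1$. For small $\sigma$, the intermediate value theorem gives (11).

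For $T=J$, let $Y'$ have density $\phi(y)(1+\eta\sin\omega y)$ with $0<\eta<1$. Let $N\sim\phi$ be independent, and put $U=Y'+\sigma N$. Then

$$
\Gamma(Y'\mid U)=\frac{J(\phi)}{\sigma^2J(Y')},\qquad \Gamma(U\mid Y')=\frac{J(\phi)}{\sigma^2J(U)}-1 .
$$

Choose $\sigma$ so small that $J(\phi)/(\sigma^2(J(\phi)+1))-1$ exceeds both gaps of $(X,Y)$. As $\eta\to0$, the density of $U$ converges to $\phi*\phi_\sigma$ in $\mathcal C_1$, uniformly in $\omega$. So we can fix $\eta$ with $J(U)\le J(\phi)+1$ for all $\omega$, which gives the inequality in (11). At $\omega=0$, $\Gamma(Y'\mid U)=\sigma^{-2}$ exceeds its target value. As $\omega\to\infty$, $J(Y')\to\infty$, and this gap tends to zero. An intermediate $\omega$ gives (11). ∎

### A.6 Proof of Corollary 5.3

The functionals $V$, $h$ and $-J$ are concave and not affine. By Theorem 5.2 and the assumption on EU, $H$ is one of them, up to a positive factor and the constant $c_0d$.

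*A5.* For $-J$, scaling the target by $a$ multiplies EU by $a^{-2}$, which is decreasing in $a$. So A5 excludes $-J$.

*A0 and A3.* Let $p_\sigma=\frac12\phi_\sigma(\cdot-1)+\frac12\phi_\sigma(\cdot+1)$. In the convex order,

$$
\phi\ \le_{\mathrm{cx}}\ \tfrac12(\delta_{-1}+\delta_1)\ \le_{\mathrm{cx}}\ p_\sigma .
$$

Both $h(p_\sigma)$ and $-J(p_\sigma)$ tend to $-\infty$ as $\sigma\to0$. So each of A0 and A3 excludes $h$ and $-J$.

*A1.* For $V$, EU vanishes on an ensemble of two distinct densities with the same mean. For $-J$, it vanishes on an ensemble of two densities with disjoint supports. So A1 excludes both.

Finally, A0 and A1 together imply that EU is nonnegative and not identically zero. Statements 2 and 3 then contradict each other. ∎
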